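\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ul}{\underline{\lambda}}

\begin{document}

\title{Optimisation of Arbitrary Symmetric Functions in PCA\\ Creates no Spurious Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) selects the $p$-dimensional subspace on which the projected data have the largest total variance. Eftekhari and Hauser showed that the total variance can be replaced by any conic combination of elementary symmetric polynomials of the projected spectrum, and that the resulting non-convex program still has no spurious local optima.

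This paper determines the local optima for \emph{every} symmetric function. They correspond exactly to the local optima of that function on the polytope cut out by the interlacing inequalities. In particular, we obtain necessary and sufficient conditions for a symmetric function to perform PCA without spurious local optima, and with only strict saddle points. For concave objectives, which need not be monotone or smooth, a step of length at most $r$ from any subspace can shrink the optimality gap by the factor $e^{-r^2/p}$. For smooth objectives we prove a sharp curvature bound at stationary points and, in the concave case, a polynomial iteration bound from every initial point. No spectral gap is assumed.

All of these results come from a sharp quantitative converse of Cauchy's interlacing theorem, which bounds how far a subspace must move to acquire a prescribed projected spectrum.
\end{abstract}

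\section{Introduction}\label{sec:intro}

Consider $m$ observations of $n$ features, stored as the rows of $A\in\RN^{m\times n}$, and fix a target dimension $1\le p<n$. Linear dimensionality reduction replaces $A$ with $AX$, where $X$ belongs to the Stiefel manifold $\St(n,p)=\{X\in\RN^{n\times p}:X^*X=\I_p\}$ and $*$ denotes the transpose. Write $M=A^*A$, and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. The spectrum of the projected data is the vector
\[
\mu(X)=(\mu_1(X),\dots,\mu_p(X))
\]
of eigenvalues of $X^*MX$, in nonincreasing order. These numbers depend only on $\range(X)$ and are called its \emph{Ritz values}. Each symmetric function $\psi$ of $p$ variables defines a method of dimensionality reduction through the program
\begin{equation}\label{prog}
\arg\max\left\{f(X):\;X\in\St(n,p)\right\},\qquad f(X):=\psi(\mu(X)).
\end{equation}

Call $X$ \emph{leading} if its range is spanned by $p$ leading right singular vectors of $A$. By the equality case of Ky Fan's maximum principle, this is equivalent to $\mu(X)=(\lambda_1,\dots,\lambda_p)$. Similarly, call $X$ \emph{trailing} if $\mu(X)=(\ul_1,\dots,\ul_p)$, where
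\[
\ul_j:=\lambda_{j+n-p},\qquad j\in[p]:=\{1,\dots,p\}.
\]
Classical PCA is Program \eqref{prog} with $\psi(\mu)=\sum_j\mu_j$, and its maximisers are the leading matrices.

Hauser, Eftekhari and Matzinger \cite{HEM} studied the determinant $\psi(\mu)=\prod_j\mu_j$. Eftekhari and Hauser \cite[Theorem 2 and Corollary 1]{EH} then treated every conic combination $\psi=\sum_q w_qe_q$ of the elementary symmetric polynomials $e_q$. (Their objective has a denominator, which is constant on $\St(n,p)$.) Their main theorem says that these programs perform PCA, that their local optima are global, and that their remaining stationary points are strict saddles.

\paragraph{Motivation.}
The argument of \cite{EH} shows that stationary points span invariant subspaces of $M$ and then examines these subspaces. For a general $\psi$ this breaks down, since even a global maximiser need not span an invariant subspace. Examples arise when one asks for well-conditioned projected data, or for a prescribed projected spectrum. Furthermore, an iteration bound requires control of \emph{approximately} stationary points. The curvature bound stated in \cite{EH} concerns exactly stationary points of the determinant, and it vanishes with the spectral gap $\lambda_p-\lambda_{p+1}$.

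\paragraph{Contributions.}
By Cauchy's interlacing theorem, $\mu(X)$ lies in the polytope
\begin{equation}\label{polytope}
P:=\left\{\nu\in\RN^p:\;\nu_1\ge\dots\ge\nu_p\ \text{ and }\ \ul_j\le\nu_j\le\lambda_j\ \text{ for all }j\in[p]\right\}.
\end{equation}
We compare Program \eqref{prog} with the $p$-dimensional program
\begin{equation}\label{progP}
\arg\max\left\{\psi(\nu):\;\nu\in P\right\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that the local optima of the two programs correspond exactly, for every $A$ and every $\psi$. It also gives sharp, gap-free bounds on the curvature at stationary points and on the progress available near an arbitrary point. Two consequences are a characterisation of the symmetric functions for which the conclusions of \cite{EH} hold (Theorem \ref{thm:pca}) and a global iteration bound (Corollary \ref{cor:alg}). The new tool is Theorem \ref{thm:lift}, which realises any $\nu\in P$ by a subspace at a controlled distance from any given subspace.

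\paragraph{Organisation.}
Section \ref{sec:pca} treats the objectives that perform PCA. Section \ref{sec:general} states the general results and relates them to earlier work, and Section \ref{sec:beyond} gives examples. The theorems are proved in Sections \ref{sec:prooflift}--\ref{sec:proofpca}, with two lemmas deferred to the appendices.

\section{PCA by Monotone Optimisation}\label{sec:pca}

We need some standard facts about the Grassmannian \cite{EAS}. For $X,Y\in\St(n,p)$, the singular values of $X^*Y$ are the cosines of the principal angles $\theta_1,\dots,\theta_p\in[0,\pi/2]$. The geodesic distance between the two ranges is $d(X,Y)=(\sum_i\theta_i^2)^{1/2}$. If $\Delta\in\RN^{n\times p}$ satisfies $X^*\Delta=0$ and has thin singular value decomposition $U\Theta V^*$, set
\begin{equation}\label{exp}
\Exp_X(\Delta)=(XV\cos\Theta+U\sin\Theta)V^*\in\St(n,p).
\end{equation}
Every $Y\in\St(n,p)$ has the same range as $\Exp_X(\Delta)$ for some such $\Delta$ with $\|\Delta\|_F=d(X,Y)$.

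If the symmetric function $\psi$ is $C^2$ near $\mu(X)$, then the associated function of a symmetric matrix is $C^2$ near $X^*MX$ \cite{LS}, so $f$ is $C^2$ near $X$. We then write $\nabla f(X)$ and $\nabla^2f(X)$ for the gradient and Hessian of $f\circ\Exp_X$ at $0$, on the space $\{\Delta:X^*\Delta=0\}$. The other tangent directions of $\St(n,p)$ only rotate the basis and do not affect $f$. Put
\[
h(X):=\max\left\{\nabla^2f(X)[\Delta,\Delta]:\;X^*\Delta=0,\ \|\Delta\|_F\le1\right\}\ge0.
\]
The point $X$ is \emph{stationary} if $\nabla f(X)=0$. A stationary point has an \emph{ascent direction} if $h(X)>0$, and a \emph{descent direction} if the same holds for $-f$. It is a \emph{strict saddle} if it has both. Section \ref{sec:proofpca} contains the proof of our first result.

\begin{theorem}\label{thm:pca}\textbf{\emph{(Monotone Functions)}}
Fix $1\le p<n$ and a continuous symmetric function $\psi:(0,\infty)^p\to\RN$. Let $A$ range over all data matrices of rank $n$.
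\begin{itemize}
\item[i)] These conditions are equivalent:
\begin{itemize}
\item[(a)] for every $A$, the global maximisers of Program \eqref{prog} are exactly the leading matrices;
\item[(b)] for every $A$, its local maximisers are exactly the leading matrices;
\item[(c)] $\psi$ is strictly increasing in each argument.
\end{itemize}
When they hold, the local minimisers are exactly the trailing matrices.
\item[ii)] If $\psi$ is $C^2$, then these conditions are equivalent:
\begin{itemize}
\item[(d)] for every $A$, each stationary point that is not leading has an ascent direction;
\item[(e)] all first partial derivatives of $\psi$ are positive everywhere.
\end{itemize}
When they hold, each stationary point that is neither leading nor trailing is a strict saddle.
\end{itemize}
\end{theorem}

\noindent In words, monotonicity is both what makes the theorem of \cite{EH} true and what it requires. The finitely generated cone considered there is replaced with the largest possible class. This class contains the Schatten objectives $\sum_j\mu_j^\alpha$ with $\alpha>0$, the design criterion $-\sum_j1/\mu_j$, and all nonconstant symmetric polynomials with nonnegative coefficients. Part i) also covers nonsmooth objectives, such as positively weighted sums of the ordered Ritz values. The rank assumption keeps the spectrum inside the domain of $\psi$, and is not made in the next section.

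\section{Generalisation to Arbitrary Symmetric Functions}\label{sec:general}

We now drop monotonicity. Only the values of $\psi$ on $P$ enter Program \eqref{prog}, and any function on $P$ extends to a symmetric function by sorting its arguments.

For $\kappa\in(0,1]$, say that $\psi$ is \emph{$\kappa$-concave} if it has a maximiser $\nu^\star$ on $P$ such that
\begin{equation}\label{kappa}
\psi((1-t)\mu+t\nu^\star)-\psi(\mu)\ge\kappa t\,\big(\psi(\nu^\star)-\psi(\mu)\big),
\qquad\mu\in P,\ t\in[0,1].
\end{equation}
This is quasar-convexity of $-\psi$ in the sense of \cite{HSS}. A continuous function that is concave on $P$ is $1$-concave. A $C^1$ function whose partial derivatives lie in $[a,b]\subset(0,\infty)$ on $P$ is $(a/b)$-concave, as one sees by integrating along the segment from $\mu$ to $\nu^\star=(\lambda_1,\dots,\lambda_p)$. Our main result is proved in Section \ref{sec:proofmain}.

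\begin{theorem}\label{thm:main}\textbf{\emph{(Arbitrary Symmetric Functions)}}
Let $A$ be any data matrix and $\psi$ any real-valued symmetric function whose domain contains $P$. Let $X\in\St(n,p)$ and $\mu=\mu(X)$.
\begin{itemize}
\item[i)] $X$ is a local maximiser of Program \eqref{prog} if and only if $\mu$ is a local maximiser of Program \eqref{progP}. The same holds for global maximisers, and for local and global minimisers.
\item[ii)] If $\psi$ is $C^2$ near $\mu$ and $X$ is stationary, then
\begin{equation}\label{curv}
h(X)\;\ge\;2\max_{j\in[p]}\ \max_{s\in\{\ul_j,\lambda_j\}}\partial_j\psi(\mu)\,(s-\mu_j)
\;\ge\;\frac2p\,\max_{\nu\in P}\,\langle\nabla\psi(\mu),\nu-\mu\rangle .
\end{equation}
\item[iii)] If $\psi$ is $\kappa$-concave and $f^\star$ is the optimal value of Program \eqref{prog}, then for every $r\ge0$ there is $Y\in\St(n,p)$ with $d(X,Y)\le r$ and
\begin{equation}\label{gain}
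f(Y)-f(X)\ge\kappa\left(1-e^{-r^2/p}\right)\big(f^\star-f(X)\big).
\end{equation}
\end{itemize}
\end{theorem}

\noindent In words, Part i) says that the non-convex constraint never creates a local optimum: any spurious optimum is already present in $\psi$. Part ii) says that a stationary point without an ascent direction satisfies the first-order optimality condition of Program \eqref{progP}. For $\psi$ concave on $P$, it yields
\[
h(X)\ge\frac2p\big(f^\star-f(X)\big).
\]
Part iii) needs neither smoothness nor stationarity, and its factor does not depend on $A$ or $n$ once $\kappa$ is given.

To recover the landscape results of \cite{EH} at any rank, let $\psi=\sum_qw_qe_q$ with $w_q\ge0$, and let $q_0$ be the least $q\ge1$ with $w_q>0$. Along the segment from $\mu$ to $(\lambda_1,\dots,\lambda_p)$, the function $\psi$ is a polynomial with nonnegative coefficients, so local maximisers are global by Part i). If $\mu$ has fewer than $q_0$ positive entries, then $X$ is a global minimiser. Otherwise every $\partial_j\psi(\mu)$ is positive, and \eqref{curv} for $\pm\psi$ shows that a stationary $X$ is leading, trailing or a strict saddle. For the determinant, at a stationary point with $f(X)>0$, we get
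\[
h(X)\ge2f(X)\max_{j\in[p]}\left(\frac{\lambda_j}{\mu_j}-1\right).
\]
The term $j=p$ implies the bound in \cite[Theorem 1]{EH}, because an invariant subspace that is not leading has $\mu_p\le\lambda_{p+1}$ when $\lambda_p>\lambda_{p+1}$. Our bound remains positive at non-leading points when $\lambda_p=\lambda_{p+1}$.

Theorem \ref{thm:main} rests on the following inequality, proved in Section \ref{sec:prooflift}.

\begin{theorem}\label{thm:lift}\textbf{\emph{(Quantitative Converse of Interlacing)}}
Let $M$ be any real symmetric $n\times n$ matrix, $X\in\St(n,p)$ and $\mu=\mu(X)$. For every $\nu\in P$ there is $Y\in\St(n,p)$ with $\mu(Y)=\nu$ and
\begin{equation}\label{lift}
e^{-d(X,Y)^2}\;\ge\;\det(X^*Y)^2\;\ge\;\rho(\mu,\nu):=
\prod_{j:\,\nu_j>\mu_j}\frac{\lambda_j-\nu_j}{\lambda_j-\mu_j}\,
\prod_{j:\,\nu_j<\mu_j}\frac{\nu_j-\ul_j}{\mu_j-\ul_j}.
\end{equation}
\end{theorem}

\noindent Both theorems are sharp for every $p$. Take $n=2p$ and $M=\diag(\I_p,0)$, and let $X$ span the kernel of $M$. The Ritz values of any $Y$ are then the numbers $\sin^2\theta_i$, so $\det(X^*Y)^2=\rho(\mu,\mu(Y))$ for all $Y$. For the trace objective we have $f(Y)=\sum_i\sin^2\theta_i$, $h(X)=2$ and $f^\star-f(X)=p$. Hence both inequalities in \eqref{curv} are equalities. The left side of \eqref{gain} is at most $r^2$, and its right side, with $\kappa=1$, is $r^2+O(r^4)$.

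Several earlier results are closely related. That $\mu$ maps onto $P$ is the theorem of Fan and Pall \cite{FP}, which gives no control of the position of $Y$. Bounds in the opposite direction to \eqref{lift}, on the change of Ritz values in terms of principal angles, appear in \cite{KA,MSZ}. Levin, Kileel and Boumal \cite{LKB} developed the method of transferring optima through a parametrisation, and showed that local optima transfer for all objectives exactly when the parametrisation is an open map. In their language, Parts i) and ii) give the properties ``local $\Rightarrow$ local'' and ``$2\Rightarrow1$'' (the latter for symmetric objectives), although our map $\mu$ is not smooth. For complex matrices, the openness of $\mu$, and with it Part i), can be deduced from the local convexity of moment maps \cite{Sj,Kn}. The real theory of O'Shea and Sjamaar \cite{OS} may offer a similar route in our setting. Those results are qualitative and we do not use them; to our knowledge, the estimates \eqref{curv}--\eqref{lift} are new. A quantitative analysis of the trace objective is given in \cite{AV}, and local-to-global theorems for strictly convex norms on unitary orbits in \cite{MRS}.

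Because \eqref{gain} holds at every point, it also controls approximately stationary points. Suppose that $f$ is $C^2$, and let $\widehat f_X(\Delta)=f(X)+\langle\nabla f(X),\Delta\rangle+\frac12\nabla^2f(X)[\Delta,\Delta]$. Suppose also that $L>0$ satisfies
\begin{equation}\label{L}
L\ge f^\star-\min f,\qquad
\big|f(\Exp_X(\Delta))-\widehat f_X(\Delta)\big|\le\frac L6\|\Delta\|_F^3
\quad\text{whenever }X^*\Delta=0.
\end{equation}
The cubically regularised Newton method \cite{NP,ABBC} sets $X_{k+1}=\Exp_{X_k}(\Delta_k)$, where $\Delta_k$ maximises $\widehat f_{X_k}(\Delta)-\frac L6\|\Delta\|_F^3$ subject to $X_k^*\Delta=0$.

\begin{corollary}\label{cor:alg}\textbf{\emph{(Gap-Free Convergence)}}
Suppose that $\psi$ is $\kappa$-concave and that \eqref{L} holds.
\begin{itemize}
\item[i)] Every $X\in\St(n,p)$ satisfies
\[
f^\star-f(X)\le\frac p\kappa\left(h(X)+3\sqrt{L\|\nabla f(X)\|_F}\right).
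\]
\item[ii)] From every initial point $X_0$, the iterates above satisfy
\[
f^\star-f(X_k)\le L\sqrt{\frac{3p^3}{\kappa^3k}},\qquad k\ge1.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We use $1-e^{-r^2/p}\ge r^2/(2p)$ for $0\le r\le1$. Put $\delta=f^\star-f(X)$ and $\epsilon=\|\nabla f(X)\|_F$. By \eqref{gain} and \eqref{L},
\[
\frac{\kappa\delta r^2}{2p}\le\epsilon r+\frac{h(X)r^2}2+\frac{Lr^3}6,\qquad0<r\le1.
\]
Divide by $r^2$. Part i) follows by taking $r=\sqrt{\epsilon/L}$ if $0<\epsilon\le L$, and by letting $r\to0$ if $\epsilon=0$. If $\epsilon>L$, it follows from $\delta\le L$.

For Part ii), put $\delta_k=f^\star-f(X_k)$. Two applications of \eqref{L} give
\[
f(X_{k+1})\ge\max_\Delta\Big(\widehat f_{X_k}(\Delta)-\frac L6\|\Delta\|_F^3\Big)
\ge\max_\Delta\Big(f(\Exp_{X_k}(\Delta))-\frac L3\|\Delta\|_F^3\Big).
\]
Using \eqref{gain} with $r=\kappa\delta_k/(pL)\le1$, we obtain
\[
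\delta_k-\delta_{k+1}\ge\frac{\kappa\delta_kr^2}{2p}-\frac{Lr^3}3=\frac{\kappa^3\delta_k^3}{6p^3L^2}.
\]
As long as $\delta_{k+1}>0$, convexity of $x\mapsto x^{-2}$ gives $\delta_{k+1}^{-2}-\delta_k^{-2}\ge2\delta_k^{-3}(\delta_k-\delta_{k+1})\ge\kappa^3/(3p^3L^2)$. Summing over $k$ proves the claim.
\end{proof}

\noindent The constant $L$ hides no dependence on $n$ or on a spectral gap. Write $f(X)=\phi(X^*MX)$, and suppose that $\phi$ is $C^3$, with $i$th derivative bounded by $L_i$ (with respect to the Frobenius norm) at all matrices $X^*MX$. For $\|\Delta\|_F=1$, the derivatives of $X(s)=\Exp_X(s\Delta)$ have Frobenius norm at most one, by \eqref{exp}. Hence the $i$th derivative of $X(s)^*MX(s)$ has Frobenius norm at most $2^i\lambda_1$. By the chain rule, the second condition in \eqref{L} holds once $L\ge8\lambda_1L_1+24\lambda_1^2L_2+8\lambda_1^3L_3$. Since $\log e_q$ is concave on the positive orthant, Corollary \ref{cor:alg} applies with $\kappa=1$ to the logarithm of each objective in \cite[Theorem 2]{EH} when $A$ has rank $n$.

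\section{Beyond PCA}\label{sec:beyond}

Applying a continuous, strictly increasing function $\tau$ to each coordinate maps $P$ homeomorphically onto the polytope \eqref{polytope} of the numbers $\tau(\lambda_i)$. By Theorem \ref{thm:main}, there are therefore no spurious local maximisers if $\psi$ is concave in the ordered vector $(\tau(\mu_j))_j$, and no spurious local minimisers if it is convex in that vector.

\paragraph{Shaping the spectrum.}
A single Ritz value $\mu_j$ and a gap $\mu_j-\mu_{j+1}$ are linear on $P$. When $\lambda_n>0$, the logarithm of the condition number $\mu_1/\mu_p$ is linear in $(\log\mu_j)_j$. All local maximisers and minimisers of these objectives are thus global. So are all local minimisers of the distance, in any norm, from $\mu(X)$ to a target vector.

\paragraph{Low-rank approximation.}
For every unitarily invariant norm, including the spectral norm, all local minimisers of $\|A-AXX^*\|$ on $\St(n,p)$ are global. Indeed, let $X_\perp\in\St(n,n-p)$ span the orthogonal complement of $\range(X)$. Up to trailing zeros, the singular values of the residual are the numbers $\sqrt{\mu_j(X_\perp)}$, and the norm is convex in them. Taking complements is a homeomorphism of Grassmannians, so the observation above applies with $n-p$ in place of $p$.

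\paragraph{Unconstrained formulations.}
For any $X\in\RN^{n\times p}$ of rank $p$, the Ritz values of $\range(X)$ are the eigenvalues of $(X^*X)^{-1}X^*MX$. The map $X\mapsto\range(X)$ is continuous and open, so Part i) of Theorem \ref{thm:main} also holds for the resulting program over all full-rank matrices. This extends the unconstrained determinant program of \cite{HEM,EH} to every $\psi$.

\paragraph{The role of symmetry.}
A concave function of $X^*MX$ that does not depend only on its eigenvalues can have spurious local maximisers. Let $c_i$ denote the canonical basis vectors, and take $n=3$, $p=2$ and $M=\I_3+c_2c_3^*+c_3c_2^*$. With $B=X^*MX-\I_2$, consider the objective $B_{11}-|B_{12}|-|B_{22}|$. A direct calculation gives $B_{11}=2\xi B_{12}-\xi^2B_{22}$, where $\xi=X_{21}/X_{22}$. The objective is thus nonpositive when $|\xi|\le1/2$, and $[c_1,c_2]$ is a local maximiser with value zero. Yet $[(c_2+c_3)/\sqrt2,\,c_1]$ has value one.

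\section{Proof of Theorem \ref{thm:lift}}\label{sec:prooflift}

We move one Ritz value at a time, each time inside a subspace of dimension $p+1$. Say that $y\in\RN^p$ \emph{interlaces} $\eta\in\RN^{p+1}$ if
\[
\eta_1\ge y_1\ge\eta_2\ge\dots\ge y_p\ge\eta_{p+1}.
\]
The first lemma, proved in Appendix \ref{app:enlarge}, finds a subspace with enough room for the move.

\begin{lemma}\label{lem:enlarge}
Let $X\in\St(n,p)$, $\mu=\mu(X)$, $j\in[p]$ and $\mu_j<b<\lambda_j$. Form $y$ from $\mu$ by replacing $\mu_j$ with $b$ and sorting. Then there is a subspace $T\supset\range(X)$ of dimension $p+1$ such that $y$ interlaces the Ritz values of $T$.
\end{lemma}

\noindent The second lemma, proved in Appendix \ref{app:interp}, interpolates characteristic polynomials inside such a subspace. Write $\chi_X(z)=\det(z\I_p-X^*MX)$.

\begin{lemma}\label{lem:interp}
Let $X\in\St(n,p)$, let $T\supset\range(X)$ have dimension $p+1$, and let $y$ interlace the Ritz values of $T$. For every $t\in[0,1]$ and $W\in\RN^{n\times p}$, there is $Y\in\St(n,p)$ with
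\[
\chi_Y(z)=(1-t)\chi_X(z)+t\prod_{i=1}^p(z-y_i)
\]
and
\begin{equation}\label{overlap}
\det(W^*Y)^2\ge(1-t)\det(W^*X)^2.
\end{equation}
\end{lemma}

\noindent The freedom to choose $W$ will let us multiply the estimates of successive moves. The two lemmas combine as follows.

\begin{lemma}\label{lem:move}
Let $X\in\St(n,p)$, $\mu=\mu(X)$, $j\in[p]$, $s\in\{\ul_j,\lambda_j\}$, $t\in[0,1]$ and $W\in\RN^{n\times p}$. There is $Y\in\St(n,p)$ that satisfies \eqref{overlap} and whose Ritz values are, up to order, those of $X$ with $\mu_j$ replaced by $(1-t)\mu_j+ts$.
\end{lemma}

\begin{proof}
First let $s=\lambda_j$. If $\mu_j=\lambda_j$, take $Y=X$. Otherwise, for each $b\in(\mu_j,\lambda_j)$, Lemmas \ref{lem:enlarge} and \ref{lem:interp} give $Y_b\in\St(n,p)$ that satisfies \eqref{overlap} and
\[
\chi_{Y_b}(z)=\big(z-(1-t)\mu_j-tb\big)\prod_{i\ne j}(z-\mu_i).
\]
Since $\St(n,p)$ is compact, $Y_b$ has a limit point $Y$ as $b\uparrow\lambda_j$, and $Y$ has both required properties.

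For $s=\ul_j$, apply the first case to $-M$ and the index $p+1-j$. The Ritz value of $-M$ with this index is $-\mu_j$, and the eigenvalue with this index is $-\lambda_{n-p+j}=-\ul_j$.
\end{proof}

Now fix $X$ and $\nu\in P$, and put $\omega_j=\max(\mu_j,\nu_j)$. The vector $\omega$ is nonincreasing. We apply Lemma \ref{lem:move} repeatedly, always with $W$ equal to the \emph{initial} matrix $X$.

First go through $j=1,\dots,p$. Whenever $\nu_j>\mu_j$, raise the $j$th Ritz value to $\nu_j$ by choosing
\[
s=\lambda_j,\qquad1-t=\frac{\lambda_j-\nu_j}{\lambda_j-\mu_j}\in[0,1).
\]
After stage $j$ the Ritz values are $(\omega_1,\dots,\omega_j,\mu_{j+1},\dots,\mu_p)$. This vector is nonincreasing, so no relabelling occurs.

Then go through $j=p,\dots,1$. Whenever $\nu_j<\mu_j$, lower the $j$th Ritz value from $\omega_j=\mu_j$ to $\nu_j$ by choosing
\[
s=\ul_j,\qquad1-t=\frac{\nu_j-\ul_j}{\mu_j-\ul_j}\in[0,1).
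\]
After stage $j$ the Ritz values are $(\omega_1,\dots,\omega_{j-1},\nu_j,\dots,\nu_p)$, which is again nonincreasing.

The final matrix $Y$ has $\mu(Y)=\nu$. Since $\det(X^*X)=1$, chaining the inequalities \eqref{overlap} gives $\det(X^*Y)^2\ge\rho(\mu,\nu)$. Lastly, integrating $\tan\theta\ge\theta$ gives $\cos^2\theta\le e^{-\theta^2}$ on $[0,\pi/2]$. Hence, for any $X,Y\in\St(n,p)$,
\begin{equation}\label{dist}
\det(X^*Y)^2=\prod_{i=1}^p\cos^2\theta_i\le e^{-d(X,Y)^2},
\end{equation}
which is the remaining inequality in \eqref{lift}.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\paragraph{Part i).}
By Cauchy's interlacing theorem and Theorem \ref{thm:lift}, the map $\mu(\cdot)$ sends $\St(n,p)$ onto $P$, so global maximisers correspond. This map is continuous, so $X$ is a local maximiser whenever $\mu$ is one.

Conversely, let $X$ be a local maximiser. Since $f$ depends only on the range and $\Exp_X$ is continuous, there is $r>0$ such that $f(Y)\le f(X)$ whenever $d(X,Y)\le r$. Each factor in $\rho(\mu,\nu)$ has a positive denominator that does not depend on $\nu$, and $\rho(\mu,\nu)\to1$ as $\nu\to\mu$ in $P$. By Theorem \ref{thm:lift}, every $\nu\in P$ close enough to $\mu$ therefore equals $\mu(Y)$ for some $Y$ with $d(X,Y)\le r$. It follows that $\psi(\nu)=f(Y)\le f(X)=\psi(\mu)$. For minimisers, replace $\psi$ with $-\psi$.

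\paragraph{Part ii).}
Fix $j\in[p]$ and $s\in\{\ul_j,\lambda_j\}$. For small $t>0$, let $Y_t$ be given by Lemma \ref{lem:move} with $W=X$. By \eqref{overlap} and \eqref{dist},
\[
d(X,Y_t)^2\le-\log(1-t)=t+o(t).
\]
Because $X$ is stationary and $h(X)\ge0$, Taylor's theorem for $f\circ\Exp_X$ gives
\[
f(Y_t)-f(X)\le\tfrac12h(X)\,t+o(t).
\]
On the other hand, the symmetry of $\psi$ gives
\[
f(Y_t)-f(X)=\psi\big(\mu+t(s-\mu_j)c_j\big)-\psi(\mu)=t\,\partial_j\psi(\mu)(s-\mu_j)+o(t).
\]
Dividing by $t$ and letting $t\to0$ proves the first inequality in \eqref{curv}. For the second, let $\nu\in P$. Since $\nu_j\in[\ul_j,\lambda_j]$, each of the $p$ terms $\partial_j\psi(\mu)(\nu_j-\mu_j)$ is at most the double maximum in \eqref{curv}.

\paragraph{Part iii).}
Put $t=1-e^{-r^2/p}$ and $\nu=(1-t)\mu+t\nu^\star\in P$. Since $\ul_j\le\nu^\star_j\le\lambda_j$, we have
\[
\lambda_j-\nu_j\ge(1-t)(\lambda_j-\mu_j),\qquad\nu_j-\ul_j\ge(1-t)(\mu_j-\ul_j).
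\]
Thus $\rho(\mu,\nu)\ge(1-t)^p=e^{-r^2}$, and Theorem \ref{thm:lift} provides $Y$ with $\mu(Y)=\nu$ and $d(X,Y)\le r$. As $\mu(\cdot)$ maps onto $P$, we have $f^\star=\psi(\nu^\star)$, and \eqref{gain} is exactly \eqref{kappa}.\qed

\section{Proof of Theorem \ref{thm:pca}}\label{sec:proofpca}

Both necessity arguments use the same data matrix. Suppose that $\mu$ and $\nu=\mu+\epsilon c_j$ are nonincreasing vectors in $(0,\infty)^p$, with $\epsilon>0$. Choose $A$ such that
\begin{equation}\label{test}
(\lambda_1,\dots,\lambda_n)=(\nu_1,\dots,\nu_p,\mu_p,\dots,\mu_p).
\end{equation}
Then $\ul_i\le\lambda_{i+1}\le\mu_i\le\lambda_i$ for all $i\in[p]$, so $\mu\in P$. Hence some $X\in\St(n,p)$ has $\mu(X)=\mu$. This $X$ is not leading, because leading matrices have Ritz values $\nu$.

\paragraph{Part i).}
Assume (c). The function $\psi$ increases strictly along the segment to $(\lambda_1,\dots,\lambda_p)$ from any other point of $P$. That vertex is thus the global maximiser and the only local maximiser of $\psi$ on $P$. In the same way, $(\ul_1,\dots,\ul_p)$ is the global minimiser and the only local minimiser. Theorem \ref{thm:main} gives (b) and the statement about minimisers.

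Assume (b). A global maximiser exists by continuity, and each one is leading. All leading matrices have the same objective value, so (a) holds.

Assume (a). The choice \eqref{test} shows that $\psi(\mu+\epsilon c_j)>\psi(\mu)$ whenever both vectors are nonincreasing. An arbitrary increase of one argument can be split at the values of the other arguments. After sorting, each piece is a step of this kind, so (c) holds.

\paragraph{Part ii).}
Assume (e), and let $X$ be stationary. If $X$ is not leading, then $\mu_j(X)<\lambda_j$ for some $j$, and \eqref{curv} gives an ascent direction. If $X$ is not trailing, then $\mu_j(X)>\ul_j$ for some $j$, and \eqref{curv} for $-\psi$ gives a descent direction. This proves (d) and the statement about strict saddles.

Assume (d). Global maximisers are stationary and have no ascent direction, so they are leading. As above, (a) follows, and then (c). In particular, all first partial derivatives of $\psi$ are nonnegative.

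Suppose that $\partial_j\psi(\mu)=0$ for some $\mu$ and $j$. By symmetry we may assume that $\mu$ is nonincreasing and that $j$ is the first index at which the value $\mu_j$ occurs. For small $\epsilon>0$, we can then take $A$ and $X$ as in \eqref{test}. Let $J=\{i:\partial_i\psi(\mu)>0\}$, so that $j\notin J$. For $i\notin J$, the function $\partial_i\psi$ attains its minimum at $\mu$, and so the $i$th row of $\nabla^2\psi(\mu)$ vanishes. For $Y\in\St(n,p)$ and $\zeta=\mu(Y)-\mu$, Taylor's theorem now reads
\[
f(Y)-f(X)=\sum_{i\in J}\zeta_i\Big(\partial_i\psi(\mu)+\frac12\sum_{k=1}^p\partial_k\partial_i\psi(\mu)\,\zeta_k\Big)+o(\|\zeta\|^2).
\]
For $i\in J$ we have $\mu_i=\lambda_i$ and hence $\zeta_i\le0$, while the bracket is positive for small $\zeta$. Weyl's perturbation inequality gives $\|\zeta\|=O(d(X,Y))$. Therefore
\[
f(Y)\le f(X)+o\big(d(X,Y)^2\big),
\]
which forces $\nabla f(X)=0$ and $h(X)=0$. Since $X$ is not leading, this contradicts (d). Hence (e) holds.\qed

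\appendix

\section{Proof of Lemma \ref{lem:enlarge}}\label{app:enlarge}

Choose an orthonormal basis $x_1,\dots,x_p$ of $\range(X)$ with $x_i^*Mx_i=\mu_i$ and $x_i^*Mx_k=0$ for $i\ne k$. Put $\ell_i=\min(\mu_i,b)$. The span of $j$ leading eigenvectors of $M$ has dimension $j$, so it contains a unit vector $v$ that solves the $j-1$ homogeneous equations
\begin{equation}\label{v}
x_i^*Mv=\ell_i\,x_i^*v,\qquad i<j.
\end{equation}
This vector satisfies $v^*Mv\ge\lambda_j>b$. Write $a_i=x_i^*v$, so that $\sum_ia_i^2\le1$.

We claim that $v\notin\range(X)$. Otherwise $x_i^*Mv=\mu_ia_i$ for all $i$. Every $i$ with $\mu_i>b$ satisfies $i<j$, so \eqref{v} forces $a_i=0$ for those indices. Then $v^*Mv=\sum_i\mu_ia_i^2\le b$, a contradiction. Thus
\[
T=\range(X)+\operatorname{span}(v)
\]
has dimension $p+1$. Let $\eta$ be its vector of Ritz values.

For a vector $x$ and $s\in\RN$, let $N_x(s)$ be the number of entries of $x$ that are at least $s$. A nonincreasing $x\in\RN^p$ interlaces $\eta$ if and only if $N_x\le N_\eta\le N_x+1$ on $\RN$. These inequalities hold for $x=\mu$, by Cauchy's interlacing theorem. Moreover, $N_y=N_\mu+1$ on $(\mu_j,b]$ and $N_y=N_\mu$ elsewhere. It therefore suffices to prove that
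\begin{equation}\label{count}
N_\eta(s)\ge N_\mu(s)+1,\qquad\mu_j<s\le b.
\end{equation}

Fix such an $s$ and put $k=N_\mu(s)\le j-1$. For $i\le k$ we have $s\le\ell_i\le b$ and $\ell_i\le\mu_i$. For any vector $x=\alpha v+\sum_{i\le k}\beta_ix_i$, equation \eqref{v} gives
\begin{align*}
x^*(M-s\I_n)x
&=\alpha^2(v^*Mv-s)+\sum_{i\le k}\Big(2\alpha\beta_ia_i(\ell_i-s)+\beta_i^2(\mu_i-s)\Big)\\
&\ge\alpha^2(b-s)+\sum_{i\le k}(\ell_i-s)\Big((\beta_i+\alpha a_i)^2-\alpha^2a_i^2\Big)\\
&\ge\alpha^2(b-s)\Big(1-\sum_{i\le k}a_i^2\Big)\ge0.
\end{align*}
These vectors form a subspace of $T$ of dimension $k+1$. The Courant--Fischer theorem gives $\eta_{k+1}\ge s$, which is \eqref{count}.\qed

\section{Proof of Lemma \ref{lem:interp}}\label{app:interp}

Choose $Z\in\St(n,p+1)$ with range $T$ and $Z^*MZ=D:=\diag(\eta)$, where $\eta$ is the vector of Ritz values of $T$. For each unit vector $u\in\RN^{p+1}$, choose $Q_u$ such that $R_u=[Q_u,u]$ is orthogonal with determinant one, and put $Y_u=ZQ_u\in\St(n,p)$. Every hyperplane of $T$ is the range of some $Y_u$.

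We need two identities. The first is classical. The polynomial $\chi_{Y_u}$ is the last diagonal entry of the adjugate of $R_u^*(z\I_{p+1}-D)R_u$, so
\begin{equation}\label{charpoly}
\chi_{Y_u}(z)=u^*\operatorname{adj}(z\I_{p+1}-D)\,u=\sum_{i=1}^{p+1}u_i^2\,\pi_i(z),
\qquad\pi_i(z):=\prod_{k\ne i}(z-\eta_k).
\end{equation}
For the second, take determinants in
\[
\begin{bmatrix}W^*Z\\u^*\end{bmatrix}R_u=\begin{bmatrix}W^*Y_u&W^*Zu\\0&1\end{bmatrix}.
\]
The determinant of the first matrix is linear in its last row. Hence there is $g\in\RN^{p+1}$, independent of $u$, such that
\begin{equation}\label{linear}
\det(W^*Y_u)=\langle g,u\rangle.
\end{equation}

Next, there are weights $w_i\ge0$ with $\sum_iw_i=1$ and
\begin{equation}\label{weights}
\prod_{k=1}^p(z-y_k)=\sum_{i=1}^{p+1}w_i\,\pi_i(z).
\end{equation}
This is the hyperplane case of \cite{FP}, and we recall its proof. If the $\eta_i$ are distinct, Lagrange interpolation gives \eqref{weights} with $w_i=\prod_k(\eta_i-y_k)/\pi_i(\eta_i)$. By interlacing, the factors of the numerator are nonpositive for $k<i$ and nonnegative for $k\ge i$. The denominator has sign $(-1)^{i-1}$, so $w_i\ge0$. Comparing leading coefficients gives $\sum_iw_i=1$. In general, apply this to the interlacing vectors $(\eta_i-i\epsilon)_i$ and $(y_i-i\epsilon)_i$, and take a limit point of the weights as $\epsilon\downarrow0$.

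Finally, let $u^0$ be a unit vector with $\range(Y_{u^0})=\range(X)$. Then $\chi_{Y_{u^0}}=\chi_X$ and $|\langle g,u^0\rangle|=|\det(W^*X)|$. Define the unit vector $u$ by
\[
u_i=\pm\sqrt{(1-t)(u_i^0)^2+tw_i},
\]
choosing each sign so that $g_iu_i\ge0$, and let $Y=Y_u$. By \eqref{charpoly} and \eqref{weights}, $Y$ has the required characteristic polynomial. By \eqref{linear},
\[
\det(W^*Y)=\sum_i|g_i|\,|u_i|\ge\sqrt{1-t}\,\sum_i|g_i|\,|u_i^0|\ge\sqrt{1-t}\;|\det(W^*X)|,
\]
and squaring gives \eqref{overlap}.\qed

\begin{thebibliography}{99}

\bibitem{HEM} R.~A. Hauser, A.~Eftekhari and H.~F. Matzinger. PCA by determinant optimisation has no spurious local optima. In \emph{Proceedings of KDD}, 2018. arXiv:1803.04049.

\bibitem{EH} A.~Eftekhari and R.~A. Hauser. Principal component analysis by optimization of symmetric functions has no spurious local optima. \emph{SIAM J. Optim.}, 30, 2020. Numbering refers to arXiv:1805.07459.

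\bibitem{EAS} A.~Edelman, T.~A. Arias and S.~T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 20:303--353, 1998.

\bibitem{LS} A.~S. Lewis and H.~S. Sendov. Twice differentiable spectral functions. \emph{SIAM J. Matrix Anal. Appl.}, 23:368--386, 2001.

\bibitem{HSS} O.~Hinder, A.~Sidford and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{Proceedings of COLT}, 2020.

\bibitem{FP} K.~Fan and G.~Pall. Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.}, 9:298--304, 1957.

\bibitem{KA} A.~V. Knyazev and M.~E. Argentati. Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra. \emph{SIAM J. Matrix Anal. Appl.}, 29:15--32, 2006.

\bibitem{MSZ} P.~Massey, D.~Stojanoff and S.~Z\'arate. Absolute variation of Ritz values, principal angles and spectral spread. arXiv:2012.09018.

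\bibitem{LKB} E.~Levin, J.~Kileel and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Math. Program.}, 209, 2025. arXiv:2207.03512.

\bibitem{Sj} R.~Sjamaar. Convexity properties of the moment mapping re-examined. \emph{Adv. Math.}, 138:46--91, 1998.

\bibitem{Kn} F.~Knop. Convexity of Hamiltonian manifolds. \emph{J. Lie Theory}, 12:571--582, 2002.

\bibitem{OS} L.~O'Shea and R.~Sjamaar. Moment maps and Riemannian symmetric pairs. \emph{Math. Ann.}, 317:415--457, 2000.

\bibitem{AV} F.~Alimisis and B.~Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.

\bibitem{MRS} P.~Massey, N.~B. Rios and D.~Stojanoff. Local Lidskii's theorems for unitarily invariant norms. arXiv:1806.11436.

\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

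\bibitem{ABBC} N.~Agarwal, N.~Boumal, B.~Bullins and C.~Cartis. Adaptive regularization with cubics on manifolds. \emph{Math. Program.}, 188:85--134, 2021.

\end{thebibliography}

\end{document}
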